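# Multiscale Integral Policy Iteration in Continuous Time and Space: Global Quadratic Convergence to Nonsmooth Value Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Policy iteration (PI) solves the linear quadratic regulator globally and at a quadratic rate. For nonlinear reinforcement learning (RL) problems in continuous time and space (CTS), Lee and Sutton proved that integral PI (IPI) converges uniformly on compact sets, with no rate, provided that the value functions and their limit are smooth and the PI operator is continuous. We modify the policy improvement step and remove these hypotheses. The resulting method, multiscale IPI, generates admissible and monotonically improving policies, whose values converge to the optimum under a boundary condition on the initial value function. We then study analytic control-affine problems whose optimal trajectories settle where the optimal value function is analytic, a class that includes nonlinear regulators. For these problems, the error on any compact set is at most $\exp(-2^{i-i_0})$ after $i\ge i_0$ iterations. The initial policy need not be close to optimal, and the bound is uniform across the states at which the optimal value function is not differentiable. The main tool is a regularity estimate: at time $t$ along any optimal trajectory, the optimal value function has a radius of analyticity at least a fixed power of $t$.

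*Key words:* policy iteration, reinforcement learning, continuous time and space, quadratic convergence, nonsmooth value functions

## 1 Introduction

Policy iteration (PI), due to Howard (1960), computes the value function of a policy and then replaces the policy by one that is greedy for that function. It is a form of Newton's method (Puterman and Brumelle, 1979), so one hopes that each iteration doubles the number of correct digits. Kleinman (1968) confirmed this for the linear quadratic regulator, from any stabilizing gain. For nonlinear ordinary differential equations (ODEs) there are two obstacles. Each improvement differentiates the current value function, and the next evaluation does not restore the lost derivative. Moreover, the optimal value function can have kinks even when the data are analytic.

### 1.1 Convergence of PI in Continuous Time and Space (CTS)

PI for nonlinear ODEs was studied by Saridis and Lee (1979), and its integral form (IPI) was introduced by Vrabie and Lewis (2009). Lee and Sutton (2017) extended IPI to general reinforcement learning (RL) problems, assuming that every admissible value function is $C^1$ and that the Hamilton–Jacobi–Bellman equation (HJBE) has a unique solution among them. Their convergence result, Theorem 5, has two parts. Part (C1) gives convergence in an abstract metric obtained from the converse of Banach's fixed point principle. Part (C2) gives locally uniform convergence if the limit is an admissible value function and the PI operator is continuous. Neither part bounds the error at a given state.

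Later analyses of the same iteration also rely on regularity of the iterates (Lee and Sutton, 2021). Kundu and Kunisch (2020) identify the limit when the value gradients are equicontinuous. Ehring, Azmi, and Haasdonk (2025) work with $C^\infty$ policies on invariant domains because of the lost derivative.

Rates are known after discretization (Santos and Rust, 2004) or the addition of viscosity. Tang, Tran, and Zhang (2023) introduced a semi-discrete PI with mesh size $h$. For its discounted version, Cho and Kim (2026) obtain accuracy $O(\sqrt h)$ in $O(h^{-1}\log(1/h))$ iterations, that is, accuracy $\varepsilon$ in $O(\varepsilon^{-2}\log(1/\varepsilon))$ iterations. Their local quadratic estimate has a constant of order $h^{-2}$. For viscous equations, Gomes, Guo, Kim, Tran, and Zhang (2026) prove global geometric and local quadratic convergence. They also give a Nash–Moser variant for small viscosity, which needs a smooth initial guess with a small residual. We know of no global quadratic rate toward the nonsmooth optimal value function of an ODE problem.

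### 1.2 Contributions and Organization

We propose *multiscale IPI*. It keeps policy evaluation by an integral Bellman equation and changes policy improvement. Example 1 shows that some change is necessary. The contributions are as follows.

1. For general nonlinear dynamics and discount factors $\gamma\in(0,1]$, we prove admissibility, monotone improvement, and convergence. No differentiability of any value function and no continuity of the PI operator are assumed (Section 3).
2. For analytic control-affine problems satisfying a settling condition, we prove that on every compact set $K$,
$$\sup_K\,(v_*-v_i)\le\exp(-2^{\,i-i_0})\qquad(i\ge i_0).$$
This is what we mean by quadratic convergence. Accuracy $\varepsilon$ therefore takes $\log_2\ln(1/\varepsilon)+O(1)$ iterations, including at kinks of $v_*$ (Section 4).
3. For nonlinear regulators, we derive the settling condition from the problem data and the initial policy (Section 5).

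Several ingredients are borrowed. Comparing actions held for a positive time goes back to Baird (1993), value-gradient greedy policies appear in Doya (2000), and options are due to Sutton, Precup, and Singh (1999). Smoothing inside Newton's method is the Nash–Moser idea (Moser, 1961), and our smoother is the local polynomial fit of Savitzky and Golay (1964). Alla, Falcone, and Kalise (2015) also combine a slow global phase with fast PI. Our regularity estimate adapts the curve-shortening argument of Mather (1991) to underactuated analytic systems. For qualitative regularity along optimal trajectories, see Cannarsa and Sinestrari (2004).

**Notation and Terminology.** Gradients and costates are row vectors, and $\|\cdot\|$ is the Euclidean norm. For a compact set $\mathcal A$, $\mathcal A_r$ is its closed $r$-neighborhood. Analytic means real analytic. The positive constants $C$ and $c$ may change from line to line.

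## 2 Preliminaries

### 2.1 RL Problem in Continuous Time and Space

The state space is $\mathcal X=\mathbb R^n$, and the action space $\mathcal U\subseteq\mathbb R^m$ is nonempty and closed. The environment is
$$\dot X_\tau=f(X_\tau,U_\tau),\qquad \tau\ge0,\tag{1}$$
with $f$ locally Lipschitz. The reward $R$ is continuous and $R\le0$. When $\gamma<1$, any upper-bounded reward takes this form after subtracting a constant. Put
$$\alpha=-\ln\gamma,\qquad h(x,u,p)=R(x,u)+p\,f(x,u).$$

An *action signal* is a measurable, locally bounded map $U:[0,\infty)\to\mathcal U$. Its return is $\int_0^\infty\gamma^\tau R(X_\tau,U_\tau)\,d\tau$, or $-\infty$ if the state escapes in finite time. The optimal value $v_*(x)$ is the supremum of the returns from $X_0=x$.

A *stationary policy* is a continuous feedback with unique forward trajectories. A policy is *admissible* if its value function is finite everywhere. Throughout, we are given an admissible stationary policy $\pi_0$ whose value function $v_0$ is continuous. Thus $v_0\le v_*\le0$.

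**Assumption 1** For every $x$ and $\varepsilon>0$, some action signal has return greater than $v_*(x)-\varepsilon$ from $x$ and satisfies $\limsup_{\tau\to\infty}\gamma^\tau v_0(X_\tau)=0$.

This boundary condition holds, for example, whenever $\gamma<1$ and $R$ is bounded.

### 2.2 Options and the Integral Bellman Equation

An *option* $o$ prescribes the actions for a duration $|o|>0$. We use three kinds:

- a *hold* applies a polynomial signal $U_\tau=\varphi(\tau)$ with values in $\mathcal U$;
- a *run* applies a stationary policy;
- a hold may be followed by a run.

For $v:\mathcal X\to\mathbb R$, define along the trajectory of $o$ from $x$
$$Q_v(x,o)=\int_0^{|o|}\gamma^\tau R(X_\tau,U_\tau)\,d\tau+\gamma^{|o|}v(X_{|o|}),$$
with $Q_v(x,o)=-\infty$ if the state escapes.

An *option policy* $\pi$ is a Borel map from $\mathcal X$ to a finite set of options. It executes $\pi(x)$ to the end and then chooses again. If it is admissible, its value function satisfies the integral Bellman equation
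$$v_\pi(x)=Q_{v_\pi}(x,\pi(x)).\tag{2}$$
We regard $\pi_0$ as a run of duration one, repeated forever.

### 2.3 Fitted Gradients and Greedy Policies

For each *scale* $j\ge1$, set
$$\varepsilon_j=\exp\!\big(-2^j(1+1/j)\big),\qquad \Delta_j=\varepsilon_j^{1/j^4},\qquad \rho_j=\Delta_j^{\,j},\qquad k_j=2j^4.$$
These are the target accuracy, hold time, fitting radius, and polynomial degree. They do not depend on the problem. We have $\Delta_j\to0$ and
$$\varepsilon_{j+1}=\varepsilon_j^{\,2-2/(j+1)^2},\qquad \Delta_j^{k_j}=\varepsilon_j^2,\qquad \rho_j^{\,j^3}=\varepsilon_j,\qquad C^{k_j}\rho_j\to0\ \text{ for every }C.\tag{3}$$

Consider the polynomials of degree at most $k_j$ that map $[0,\Delta_j]$ into $\{u\in\mathcal U:\|u\|\le j\}$. Let $\Phi_j$ be a finite subset that is $\varepsilon_j^2$-dense among them in the uniform norm. Its elements are the holds of scale $j$, and each has duration $\Delta_j$.

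Let $v$ be Borel and locally bounded. On the cube $x+[-\rho_j,\rho_j]^n$, take the $L^2$-best approximation of $v$ by polynomials of degree at most $k_j$ in each variable. Its gradient at $x$ is the *fitted gradient* $D_jv(x)$.

**Lemma 1** *The operator $D_j$ is linear and equals $\nabla$ on polynomials of degree at most $k_j$. The function $D_jv$ is locally Lipschitz, and*
$$\|D_jv(x)\|\le n(2k_j+1)^{2n+2}\rho_j^{-1}\sup_{x+[-\rho_j,\rho_j]^n}|v|.$$

**Proof.** The first statement is immediate. Expand the fit in products of Legendre polynomials $L_l$, which satisfy $|L_l|\le1$ and $|L_l'|\le l^2$ on $[-1,1]$. There are $(k_j+1)^n$ coefficients, each at most $(2k_j+1)^n\sup|v|$ in absolute value. This gives the bound. Finally, $D_j$ is convolution with a polynomial times the indicator of a cube. Translation of this kernel is Lipschitz in $L^1$, so $D_jv$ is locally Lipschitz. □

Let $g(x,p)\in\arg\max_{u\in\mathcal U}h(x,u,p)$ be a locally Lipschitz selection. Such a selection exists in the setting of Sections 4 and 5. If none exists, omit the options involving $g$ below. The proofs in Section 3 do not use them.

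## 3 Multiscale Integral Policy Iteration

**Algorithm 1: Multiscale IPI**

1. **Initialize** with $\pi_0$ and $i\leftarrow0$.
2. **Policy Evaluation:** find $v_i=v_{\pi_i}$, which satisfies (2).
3. **Candidates:** for $1\le j\le i+1$, set $\mu_{i,j}(x)=g(x,D_jv_i(x))$. For each such $j$ and each $\varphi\in\Phi_j$, let $\mathcal O_i$ contain
   - the hold $\varphi$ alone;
   - the hold $\varphi$ followed by a run of $\mu_{i,j}$ for $3^j$ time units.
4. **Policy Improvement:** breaking ties in a fixed order, choose
$$\pi_{i+1}(x)\in\arg\max\{Q_{v_i}(x,o):o\in\mathcal O_i\cup\{\pi_i(x)\}\}.$$
5. Set $i\leftarrow i+1$ and return to step 2.

### 3.1 Admissibility, Monotone Improvement, and Convergence

**Theorem 1** *Algorithm 1 is well defined, every $\pi_i$ is admissible, and $v_0\le v_1\le\dots\le v_*$. Moreover,*
$$v_{i+1}(x)\ge Q_{v_i}(x,o)\qquad\text{for all }x\in\mathcal X,\ o\in\mathcal O_i.\tag{4}$$

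**Proof.** Suppose that $\pi_i$ is an option policy and that $v_i$ is Borel with $v_0\le v_i\le0$. By Lemma 1, each $\mu_{i,j}$ is locally Lipschitz. Each $Q_{v_i}(\cdot,o)$ is Borel, so $\pi_{i+1}$ is an option policy. By (2), the maximum in step 4 is at least $v_i(x)$. In particular, the state does not escape during the selected option.

The operator $Bv(x)=Q_v(x,\pi_{i+1}(x))$ is monotone, and $v_i\le Bv_i$. Hence
$$v_i\le Bv_i\le B^lv_i\le B^l0\qquad(l\ge1).$$
The durations used by $\pi_{i+1}$ are bounded below, and $R\le0$, so $B^l0$ decreases to $v_{i+1}$. Thus $v_{i+1}$ is Borel and $v_i\le Bv_i\le v_{i+1}\le v_*$. This gives (4) and completes the induction. □

**Theorem 2** *Let $\hat v=\lim_i v_i$.*

1. *Under Assumption 1, $\hat v=v_*$. If $v_*$ is continuous, the convergence is uniform on compact sets.*
2. *With or without Assumption 1, if $\hat v$ is $C^1$ and is the value function of a stationary policy, then it solves the HJBE $\alpha\hat v(x)=\max_u h(x,u,\nabla\hat v(x))$.*

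Part 2 identifies the limit as (C2) does, but without continuity of the PI operator.

**Proof.** (1) Fix $x$ and $\varepsilon>0$. By Assumption 1 and $R\le0$, there are a signal $U$ of finite return and a time $T$ such that
$$\int_0^T\gamma^\tau R\,d\tau+\gamma^Tv_0(X_T)>v_*(x)-2\varepsilon.$$
On $[0,T+1]$, $U$ is the limit in measure of uniformly bounded $\mathcal U$-valued step functions with step length $\Delta_j$. For large $j$, each constant piece is within $\varepsilon_j^2$ of a hold in $\Phi_j$. By Gronwall's inequality, the trajectories of the concatenated holds converge uniformly to $X$, and their reward integrals converge as well.

Consequently, for some $j$ and $l=\lceil T/\Delta_j\rceil$, a sequence of $l$ holds of scale $j$ satisfies
$$\int_0^{l\Delta_j}\gamma^\tau R\,d\tau+\gamma^{l\Delta_j}v_0(X_{l\Delta_j})>v_*(x)-3\varepsilon$$
when started at $x$. By continuity, the inequality persists for all initial states $y$ near $x$. Applying (4) $l$ times gives $v_i(y)>v_*(x)-3\varepsilon$ for these $y$ and all $i\ge j+l$. This proves pointwise convergence. If $v_*$ is continuous, a finite covering gives uniformity on compact sets.

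(2) Passing to the limit in (4) gives $\hat v(x)\ge Q_{\hat v}(x,\varphi)$ for every $\varphi\in\Phi_j$ and every $j$. Choose holds approaching a constant $u$, divide by $\Delta_j$, and let $j\to\infty$. We obtain $\alpha\hat v(x)\ge h(x,u,\nabla\hat v(x))$. If $\hat v=v_\pi$, the Bellman equation of $\pi$ gives equality at $u=\pi(x)$. □

### 3.2 Use of the Model

The quantities $Q_{v_i}(x,o)$ are determined by observed trajectories and rewards, and $D_jv_i$ is determined by $v_i$. The dynamics appear explicitly only in $g$. If $f(x,u)=f_d(x)+f_c(x,u)$, then $g$ can be chosen independently of $f_d$. Algorithm 1 is therefore partially model-free in the sense of Lee and Sutton (2017).

## 4 Quadratic Convergence

### 4.1 Setting and Main Theorem

We use an analytic version of the $u$-affine-and-concave setting of Lee and Sutton (2017).

**Assumption 2** The data have the form
$$f(x,u)=f_d(x)+F_c(x)u,\qquad R(x,u)=R_0(x)-S(u),\qquad R_0\le0\le S.$$
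The functions $f_d,F_c,R_0$ are analytic, and $\|f_d(x)\|+\|F_c(x)\|\le C(1+\|x\|)$. The set $\mathcal U$ is convex. The penalty $S$ is continuous and strongly convex on $\mathcal U$ and analytic on its interior, and $\nabla S$ maps that interior onto $\mathbb R^{1\times m}$.

Then $\sigma=(\nabla S)^{-1}$ is analytic and Lipschitz, and $g(x,p)=\sigma(pF_c(x))$. Both quadratic penalties and the input-constrained penalty with $\sigma=\tanh$ are covered. No rank condition is imposed on $F_c$.

From now on we allow locally square-integrable action signals. Lemma 2 shows that optimal signals exist and are continuous, so this does not change $v_*$.

**Assumption 3 (Settling)** There is a compact set $\mathcal A$ with the following properties.

- (a) The function $v_*$ is analytic near $\mathcal A$. Moreover, $\operatorname{dist}(X_\tau,\mathcal A)\to0$ uniformly over the optimal trajectories starting in any given compact set.
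- (b) Some locally Lipschitz function $W$ with compact sublevel sets is nonincreasing along optimal trajectories.
- (c) If $\gamma=1$, then $\mathcal A=\{0\}$. In that case, for $x$ near $0$, we have $|v_0(x)|\le C\|x\|^2$, and optimal trajectories from $x$ satisfy $\|X_\tau\|\le Ce^{-c\tau}\|x\|$.

For $\gamma<1$, the set $\mathcal A$ may contain several equilibria or limit cycles. No regularity of $v_*$ is assumed away from $\mathcal A$.

**Theorem 3 (Main Theorem)** *Under Assumptions 2 and 3, for every compact set $K\subset\mathcal X$ there is $i_0$ such that Algorithm 1 satisfies*
$$0\le v_*(x)-v_i(x)\le\exp(-2^{\,i-i_0})\qquad\text{for all }x\in K,\ i\ge i_0.$$

In the proof, a very short hold carries the state into a thin tube where $v_*$ is analytic. Inside the tube the fitted gradient is accurate, and the greedy policy loses only the square of the gradient error.

Fix $r>0$ such that $v_*$ is analytic near $\mathcal A_{4r}$. If $\gamma=1$, take $r$ small enough that the bounds in (c) hold on $\mathcal A_{4r}$.

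### 4.2 Optimal Trajectories and Costates

The Hamiltonian system of the problem is
$$\dot X=f(X,U),\qquad \dot P=\alpha P-\nabla_xh(X,U,P),\qquad U=g(X,P).\tag{5}$$
For a signal $U$ on $[t,T]$, let $Y$ be its trajectory from $Y_t=y$, and put
$$J^U_{t,T}(y)=\int_t^T\gamma^{\tau-t}R(Y_\tau,U_\tau)\,d\tau+\gamma^{T-t}v_*(Y_T).$$
By the principle of optimality, $J^U_{t,T}\le v_*$, with equality at $y$ if $U$ is optimal from $y$.

**Lemma 2** *Under Assumption 2, every state has an optimal trajectory. If Assumption 3(a) also holds and $K$ is compact, then every optimal pair $(X,U)$ from $K$ has a costate $P$ with the following properties.*

1. *The pair $(X,P)$ solves (5) and stays in a compact set depending only on $K$.*
2. *If $X_T\in\mathcal A_r$ and $t\le T$, then $\nabla J^U_{t,T}(X_t)=P_t$. The second derivatives of $J^U_{t,T}$ are bounded by $C$ within distance $c$ of $X_t$, where $C,c$ depend only on $K$ and an upper bound for $T-t$.*
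3. *The function $v_*$ is locally Lipschitz, and $P_\tau=\nabla v_*(X_\tau)$ whenever this gradient exists.*

**Proof.** Since $S(u)\ge c\|u\|^2-C$, a maximizing sequence of signals is bounded in $L^2$ on every bounded interval. By linear growth, a subsequence converges weakly on each such interval, with uniformly convergent trajectories. Convexity makes each finite-horizon return upper semicontinuous along this subsequence. The full return is the infimum of the finite-horizon returns, so the limit is optimal.

Let $X_T\in\mathcal A_r$. Solve the linear equation for $P$ in (5) along $(X,U)$, with $P_T=\nabla v_*(X_T)$. The adjoint formula gives $P_t=\nabla J^U_{t,T}(X_t)$. Compare $U$ with $U+\kappa(\tilde U-U)$, where $\tilde U$ equals a constant action on a measurable set and equals $U$ elsewhere. Letting $\kappa\downarrow0$ and using convexity of $S$ shows that $U_\tau$ maximizes $h(X_\tau,\cdot,P_\tau)$ almost everywhere. This proves (5).

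Since $J^U_{t,T}$ touches $v_*$ from below at $X_t$, we have $P_t=\nabla v_*(X_t)$ whenever this gradient exists. In particular, $P$ does not depend on the choice of $T$.

The inequality $v_*\ge v_0$ bounds optimal signals from $K$ uniformly in $L^2$ on bounded intervals. Together with linear growth and Assumption 3(a), this confines their trajectories to a compact set $K_1$. The same $L^2$ bound for $K_1$, and the linear equation for $P$, bound $P_0$ for all optimal trajectories from $K_1$. Tails of optimal trajectories are optimal, so $P_\tau$ is uniformly bounded. This proves (1).

The signals $U$ are now uniformly bounded, so smooth dependence on the initial state gives (2). Thus $v_*(y)\ge v_*(x)-C\|y-x\|$ for $x\in K$ and $\|y-x\|\le c$. As $K$ is arbitrary, $v_*$ is locally Lipschitz. □

For the rest of this section, fix a compact set $K$. Choose $\ell$ with $K\cup\mathcal A_{4r}\subseteq\{W\le\ell\}$, and set
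$$\Omega_j=\{W\le\ell+2^{-j}\},\qquad j\ge0.$$
Optimal trajectories cannot leave any $\Omega_j$. Let $\Omega'$ be the closed unit neighborhood of $\Omega_0$. Choose $T\ge2$ so that all optimal trajectories from $\Omega'$ lie in $\mathcal A_r$ from time $T-1$ on. If $\gamma=1$, require also that $\|X_T\|\le\|X_0\|/2$ whenever $X_0\in\mathcal A_{2r}$. The constants below may depend on these choices, but not on the trajectory, the scale, or the iteration.

The vector field in (5) is analytic, and optimal solutions from $\Omega'$ stay in a compact set. Hence $X,P,U$ extend holomorphically in time, with uniform bounds, to a complex neighborhood of $[0,\infty)$ of uniform width. Also, $U$ stays in a fixed compact subset of the interior of $\mathcal U$.

### 4.3 Analyticity Along Optimal Trajectories

**Lemma 3** *There are $a,c>0$ with the following property. Let $0<t\le1/2$, and let $(X,P,U)$ be optimal from a point of $\Omega_0$. Let $(X',P',U')$ be optimal starting at time $t$ from a state $x'$ with $\|x'-X_t\|\le c$. Then*
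$$\|P'_t-P_t\|\le t^{-a}\|x'-X_t\|.$$

**Proof.** Put $\delta=\|x'-X_t\|$ and $d=\|P'_t-P_t\|$. By Lemma 2, $d\le C$. We may assume $d>M\delta$ for a large constant $M\ge1$, since otherwise the claim holds once $2^a\ge M$.

*Step 1: splicing the two signals is nearly optimal.* Let $\psi=J^{U'}_{t,T}$. Lemma 2, applied to both trajectories, gives
$$\psi(X_t)\ge v_*(x')+P'_t(X_t-x')-C\delta^2,$$
$$v_*(x')\ge v_*(X_t)+P_t(x'-X_t)-C\delta^2.$$
Hence $\psi(X_t)\ge v_*(X_t)-Cd\delta$.

For a signal $\tilde U$ on $[0,t]$ with trajectory $\tilde X$ from $X_0$, define
$$I(\tilde U)=\int_0^t\gamma^\tau R(\tilde X_\tau,\tilde U_\tau)\,d\tau+\gamma^t\psi(\tilde X_t).$$
Since $\psi\le v_*$ and $U$ is optimal,
$$I(\tilde U)\le v_*(X_0)\le I(U)+Cd\delta.\tag{6}$$

*Step 2: the first variation is small.* On $[0,T]$, solve
$$\dot\lambda=\alpha\lambda-\lambda\nabla_xf(X,U),\qquad \lambda_t=\nabla\psi(X_t)-P_t,$$
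and put $\omega(\tau)=\lambda_\tau F_c(X_\tau)$. By Lemma 2,
$$\|\lambda_t-(P'_t-P_t)\|\le C\delta.\tag{7}$$
Thus $\lambda$ and $\omega$ are holomorphic and bounded by $Cd$ on a fixed convex complex neighborhood of $[0,T]$.

The adjoint variable of $I$ at $U$ is $P+\lambda$, and $\nabla S(U)=PF_c(X)$. The first variation of $I$ in a direction $w$ is therefore $\int_0^t\gamma^\tau\omega w\,d\tau$. For $\kappa$ below a fixed constant, $U+\kappa\omega^{\mathsf T}$ stays in a compact subset of the interior of $\mathcal U$. After decreasing $c$, its endpoint stays where $\psi$ has bounded second derivatives. Taylor's formula then gives
$$I(U+\kappa\omega^{\mathsf T})\ge I(U)+(\gamma\kappa-C\kappa^2)\int_0^t\|\omega\|^2d\tau.$$
Fixing $\kappa$ small and using (6), we obtain
$$\int_0^t\|\omega\|^2d\tau\le Cd\delta.\tag{8}$$

*Step 3: $\omega$ is not small on all of $[0,T]$.* Let $\bar\omega=\max_{[0,T]}\|\omega\|$. The pair $(X,P+\lambda)$ solves the first two equations of (5) with the signal $U$, while
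$$\|g(X,P+\lambda)-U\|=\|\sigma(PF_c+\omega)-\sigma(PF_c)\|\le C\bar\omega.$$
It therefore solves (5) up to a defect $C\bar\omega$. By (7), it is within $C\delta$ of $(X',P')$ at time $t$. Both pairs stay in a fixed compact set, so Gronwall's inequality gives
$$\|X'_T-X_T\|+\|P'_T-P_T-\lambda_T\|\le C(\delta+\bar\omega).$$

Both terminal states lie in $\mathcal A_r$, where the costate is the Lipschitz function $\nabla v_*$ of the state. Hence $\|\lambda_T\|\le C(\delta+\bar\omega)$. Solving the linear equation for $\lambda$ backward and using (7) gives $d\le C(\delta+\bar\omega)$. For $M$ large, it follows that $\bar\omega\ge cd$.

*Step 4: conclusion.* The function $\omega/d$ is uniformly bounded on a complex neighborhood of $[0,T]$, and its maximum on $[0,T]$ is bounded below. By Lemma A.1 in Appendix A,
$$\int_0^t\|\omega\|^2d\tau\ge t^{a_0}d^2$$
for a fixed $a_0$. With (8), this gives $d\le Ct^{-a_0}\delta$. Since $t\le1/2$, the constant can be absorbed into the exponent. □

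**Theorem 4** *There are $b,C>0$ with the following property. Let $X$ be any optimal trajectory from $\Omega_0$, let $0<t\le1/2$, and let $\tau\ge t$. Then the restriction of $v_*$ to the ball of radius $t^b$ about $X_\tau$ extends holomorphically to the complex ball of the same radius, with gradient bounded by $C$.*

**Proof.** Replacing $X$ by its tail from time $\tau-t$, we may assume $\tau=t$. Let $(\xi(y),\zeta(y))$ be the value at time $t$ of the solution of (5) that equals $(y,\nabla v_*(y))$ at time $T$. These maps are holomorphic on a complex ball of fixed radius about $y_0=X_T$. They and their first two derivatives are uniformly bounded there.

Take an optimal trajectory $X'$ starting at time $t$ from a real point $x'$ near $X_t$, and put $y'=X'_T$. Lemma 3 and Gronwall's inequality give
$$\|y'-y_0\|\le L\|x'-X_t\|,\qquad L=Ct^{-a}\ge1.\tag{9}$$
Whenever $y'$ lies in the above ball, $\xi(y')=x'$ and $\zeta(y')=P'_t$.

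Take $x'=X_t+se$ for a unit vector $e$, and let $s\downarrow0$. By (9), a subsequence of $(y'-y_0)/s$ converges to a vector $z$ with $\|z\|\le L$ and $\nabla\xi(y_0)z=e$. Hence $\nabla\xi(y_0)$ is invertible, and its inverse has norm at most $L$.

For a small fixed $c$, we therefore have $\|\nabla\xi(y_0)^{-1}\nabla\xi-I\|\le1/2$ on the complex ball of radius $c/L$ about $y_0$. By the contraction principle, $\xi$ is injective there and has a holomorphic inverse on the ball of radius $c/(2L^2)$ about $X_t$.

For real $x'$ in the latter ball, (9) forces $y'=\xi^{-1}(x')$, so $P'_t=\zeta(\xi^{-1}(x'))$. By Lemma 2 and Rademacher's theorem, the Lipschitz function $v_*$ has gradient $\zeta\circ\xi^{-1}$ almost everywhere on the real ball. Since this map is continuous, it is the gradient everywhere on that ball. Integration along segments gives the holomorphic extension. Finally, choose $b$ so that $t^b\le c/(2L^2)$ for all $t\le1/2$. □

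### 4.4 Proof of the Main Theorem

**Lemma 4** *There is $j_0$ such that, for all $i\ge j\ge j_0$,*
$$v_*-v_i\le\varepsilon_j\ \text{ on }\Omega_j\quad\Longrightarrow\quad v_*-v_{i+1}\le\varepsilon_{j+1}\ \text{ on }\Omega_{j+1}.$$

**Proof.** Write $\varepsilon,\Delta,\rho,k$ for the parameters of scale $j$, and put $\mu=\mu_{i,j}$ and $\eta=\varepsilon/\rho^2$. We use (3) throughout and take $j$ sufficiently large, independently of $i$. Define
$$\Gamma=\mathcal A_{3r}\cup\{X_\tau:\ \tau\ge\Delta,\ X\text{ optimal from a point of }\Omega_{j+1}\}.$$
Then $\Gamma\subseteq\Omega_{j+1}$. Call a state *good* if its distance to $\Gamma$ is less than $\rho$.

*Step 1: the greedy policy at good states.* Let $y$ be good. Since $W$ is Lipschitz on $\Omega'$ and $C\rho\le2^{-j-1}$, the fitting cube about $y$ lies in $\Omega_j$.

We have $\Delta^b\ge2\sqrt\rho$. By Theorem 4, or by analyticity near $\mathcal A_{4r}$, the function $v_*$ extends with bounded gradient to the complex ball of radius $\sqrt\rho$ about $y$. Cauchy's estimates give $\|\nabla^2v_*(y)\|\le1/\rho$. They also show that the degree-$k$ Taylor polynomial of $v_*$ at $y$ has error at most $C(n\rho)^{k/2}\le\varepsilon$ on the cube.

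Apply Lemma 1 to the difference between $v_i$ and this polynomial. We obtain
$$\|D_jv_i(y)-\nabla v_*(y)\|\le2n(2k+1)^{2n+2}\varepsilon/\rho\le\eta.$$
With $\pi_*(y)=g(y,\nabla v_*(y))$, it follows that $\|\mu(y)-\pi_*(y)\|\le C\eta$.

Differentiating the Bellman equation along an optimal trajectory from $y$ gives $\alpha v_*(y)=h(y,\pi_*(y),\nabla v_*(y))$. Since $\mu(y)$ maximizes $h(y,\cdot,D_jv_i(y))$,
$$\alpha v_*(y)-h(y,\mu(y),\nabla v_*(y))\le(\nabla v_*-D_jv_i)(y)\,F_c(y)\,(\pi_*-\mu)(y)\le C\eta^2.\tag{10}$$

*Step 2: tracking an optimal trajectory.* Let $X$ be optimal from $\Omega_{j+1}$ and lie in $\Gamma$ from time $s$ on. Let $Y$ follow $\mu$ from time $s$, with $\|Y_s-X_s\|\le\eta$. We claim that
$$\|Y_\tau-X_\tau\|\le C\eta/\rho<\rho\qquad(s\le\tau\le s+T).\tag{11}$$

By Lemma 2, the vector field of (5) is tangent to the graph of $\nabla v_*$ over the good states. As long as $Y$ is good, Step 1 shows that $(Y,\nabla v_*(Y))$ solves (5) up to a defect $C\eta/\rho$. At time $s$, its distance from $(X_s,P_s)$ is also at most $C\eta/\rho$.

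Both pairs lie in a fixed compact set, on which the vector field of (5) has a Lipschitz constant independent of $j$. Gronwall's inequality gives the first bound in (11). The second holds because $\eta/\rho^2=\varepsilon/\rho^4\to0$. Thus $Y$ cannot leave the good set during this interval, which proves the claim.

*Step 3: the hold.* Fix $x\in\Omega_{j+1}$ and an optimal pair $(X,U)$ from $x$. On $[0,\Delta]$, the degree-$k$ Taylor polynomial of $U$ has error at most $(C\Delta)^k\le\varepsilon^2/\rho$. It therefore takes values in $\{u\in\mathcal U:\|u\|\le j\}$. Hence some $\varphi\in\Phi_j$ is within $2\varepsilon^2/\rho$ of $U$ on this interval.

Let $Y$ start at $x$, apply $\varphi$, and then follow $\mu$. Local Lipschitz continuity of $f$, $R$, and $v_*$ near the optimal pair gives
$$\|Y_\Delta-X_\Delta\|\le C\varepsilon^2/\rho\le\eta,\qquad Q_{v_*}(x,\varphi)\ge v_*(x)-C\varepsilon^2/\rho.\tag{12}$$

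*Step 4: the run.* By (11) and (12), $Y$ is good on $[\Delta,T]$, and $Y_T\in\mathcal A_{2r}$. An optimal trajectory from $\mathcal A_{2r}$ stays in $\mathcal A_{3r}$ up to time $\Delta$, because its speed is bounded. It therefore lies in $\Gamma$ at all times.

We may thus repeat Step 2 with an optimal trajectory from $Y_T$, then from $Y_{2T}$, and so on. It follows that $Y$ is good for all $\tau\ge\Delta$, and that $Y_{lT}\in\mathcal A_{2r}$ for all $l\ge1$. Moreover,
$$\gamma^\tau(v_*-v_0)(Y_\tau)\le C\big(e^{-c\tau}+\eta^2/\rho^2\big).\tag{13}$$
For $\gamma<1$, this holds because $Y$ is uniformly bounded. For $\gamma=1$, (11) gives
$$\|Y_{(l+1)T}\|\le\tfrac12\|Y_{lT}\|+C\eta/\rho.$$
Assumption 3(c) and (11) then give $\|Y_\tau\|\le C(e^{-c\tau}+\eta/\rho)$. Now (13) follows from $v_*-v_0\le|v_0|\le C\|\cdot\|^2$ on $\Omega'$.

*Step 5: the total loss.* Let $o\in\mathcal O_i$ be the hold $\varphi$ followed by the run of $\mu$ for $3^j$ time units. Integrate (10) along the run, and use (4), (12), (13), and $v_i\ge v_0$. This gives
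$$
\begin{aligned}
v_*(x)-v_{i+1}(x)&\le v_*(x)-Q_{v_i}(x,o)\\
&\le C\big(\varepsilon^2/\rho+3^j\eta^2+e^{-c3^j}+\eta^2/\rho^2\big)\\
&\le\varepsilon^2\rho^{-7}=\varepsilon^{\,2-7/j^3}.
\end{aligned}
$$
For $j\ge6$ we have $7/j^3\le2/(j+1)^2$. By (3), the last quantity is at most $\varepsilon_{j+1}$. □

**Proof of Theorem 3.** Optimal signals are continuous and optimal trajectories are bounded. When $\gamma=1$, these trajectories tend to $0$, where $v_0$ vanishes. Hence Assumption 1 holds. Since $v_*$ is continuous by Lemma 2, Theorem 2 gives $i_0\ge j_0$ with $v_*-v_{i_0}\le\varepsilon_{j_0}$ on $\Omega_{j_0}$. By Lemma 4 and induction,
$$v_*-v_{i_0+l}\le\varepsilon_{j_0+l}\le\exp(-2^l)\qquad\text{on }\Omega_{j_0+l}\supseteq K.\qquad\square$$

**Remark 1** One greedy policy per iteration suffices for a doubly logarithmic iteration count. Offer a single scale at each iteration, in successive blocks $1,2,\dots,2^l$ for $l=0,1,\dots$. Every scale recurs infinitely often, so the proof of Theorem 2 still applies. For large $l$, Lemma 4 bounds the error on $K$ by $\varepsilon_{2^l}$ at the end of block $l$, after fewer than $2^{l+1}$ iterations. Accuracy $\varepsilon$ then takes $O(\log\log(1/\varepsilon))$ policy evaluations and greedy policies.

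## 5 Case Study: Nonlinear Regulators

For regulators, Assumption 3 can be checked without knowing $v_*$. Write $q=-R_0$.

**Theorem 5** *Suppose that Assumption 2 and the following conditions hold.*

- *(R1) The origin is interior to $\mathcal U$, and $S(0)=0$, $f_d(0)=0$, $q(0)=0$, and $q(x)\ge c\min\{\|x\|^2,1\}$.*
- *(R2) We have $|v_0(x)|\le C\|x\|^2$ near $0$, and $\alpha|v_0|\le\vartheta q$ on $\mathcal X$ for some $\vartheta\in[0,1)$.*
- *(R3) With $A=\nabla f_d(0)$ and $N=F_c(0)\nabla^2S(0)^{-1}F_c(0)^{\mathsf T}$, the Riccati equation*
$$\alpha\Pi=\nabla^2q(0)+A^{\mathsf T}\Pi+\Pi A-\Pi N\Pi$$
*has a symmetric solution for which $A-N\Pi$ is Hurwitz.*

*Then Assumption 3 holds. Consequently, Algorithm 1 converges quadratically and uniformly on every compact set.*

**Proof.** See Appendix B. □

For $\gamma=1$, the second inequality in (R2) is automatic. In that case, by linear quadratic theory, (R3) says only that $(A,F_c(0))$ is stabilizable. The next example, a familiar symmetry construction, shows that this class contains problems which unmodified IPI cannot solve.

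**Example 1** Let $n=m=2$, $\mathcal U=\mathbb R^2$, $\dot X=U$, $\gamma=1$, and $\pi_0(x)=-x$. Take
$$S(u)=\tfrac12\|u\|^2,\qquad q(x)=\tfrac12\|x\|^2\big(1+Me^{-M\|x-(2,0)\|^2}\big)^2,\qquad M=10^5.$$
Theorem 5 applies. A path costs at least $\int\sqrt{2q}\,ds$, with equality when it is traversed at speed $\sqrt{2q}$.

Start from $x_0=(4,0)$. The polygonal path through $(4,2)$ and $(0,2)$ to the origin has length $8$, and $\sqrt{2q}\le10$ on it. Thus $v_*(x_0)\ge-80$. A finite-cost trajectory confined to the horizontal axis must cross $[2,2+M^{-1/2}]$, so it costs at least $2\sqrt M/e>200$.

Unmodified IPI sets $\pi_{i+1}=\nabla v_i^{\mathsf T}$, which preserves the reflection symmetry about that axis. As long as its iterates are $C^1$ with unique trajectories, the axis is invariant, and so $v_i(x_0)<-200$ for every $i$.

Also, $v_*$ is not differentiable at $x_0$. Otherwise its gradient would be horizontal by symmetry, and (5) would keep an optimal trajectory on the axis. Algorithm 1 nevertheless converges quadratically and uniformly on a neighborhood of $x_0$.

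## 6 Conclusions

Multiscale IPI retains admissibility and monotone improvement, and it converges without regularity assumptions on the iterates or their limit. For analytic control-affine problems that settle, including the regulators of Section 5, the convergence is global, quadratic, and uniform on compact sets, even where the optimal value function is nonsmooth.

These results concern an ideal iteration with exact evaluation and maximization. We have not estimated the number $i_0$ of initial iterations or the arithmetic cost of an improvement step, which searches over holds with $O(mi^4)$ coefficients. Bounding these costs, and extending the rate to sampled data, remain open.

## Appendix

### A A Lower Bound for Holomorphic Functions

The following is an elementary estimate of Remez type.

**Lemma A.1** *Let $\mathcal D\subset\mathbb C$ be a connected open neighborhood of $[0,T]$, where $T\ge1$, and let $C_0,c_0>0$. There is $a_0$ such that every holomorphic $\omega:\mathcal D\to\mathbb C^m$ with $\sup_{\mathcal D}\|\omega\|\le C_0$ and $\max_{[0,T]}\|\omega\|\ge c_0$ satisfies*
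$$\int_0^t\|\omega\|^2d\tau\ge t^{a_0}\qquad(0<t\le1/2).$$

**Proof.** There is an integer $l\ge1$ such that every such $\omega$ has a Taylor coefficient at $0$ of order at most $l$ and norm at least $1/l$. Otherwise, Montel's theorem would give a locally uniformly convergent sequence of such functions whose limit has zero Taylor series. The limit would vanish on $\mathcal D$, contradicting the lower bound on $[0,T]$.

Let $p$ be the degree-$l$ Taylor polynomial of $\omega$. By equivalence of norms on polynomials, $s\mapsto p(ts)$ has $L^2(0,1)$ norm at least $ct^l$. For small $t$, Cauchy's estimates give $\|\omega-p\|\le Ct^{l+1}$ on $[0,t]$. Thus the integral is at least $ct^{2l+1}$ for $t$ below a uniform threshold. The integral is nondecreasing in $t$, so a sufficiently large $a_0$ works for all $t\le1/2$. □

### B Proof of Theorem 5

The stability argument follows Gaitsgory, Grüne, and Thatcher (2015), and the local construction follows Lukes (1969). Take $\mathcal A=\{0\}$ and $W=-v_*$, so that $0\le W\le|v_0|$.

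*Attraction.* Along an optimal trajectory, the Bellman equation shows that $W(X_\tau)$ is absolutely continuous. By (R2),
$$\frac{d}{d\tau}W(X_\tau)=\alpha W-q-S\le-(1-\vartheta)(q+S).\tag{B.1}$$
By (R1) and strong convexity, $S(u)\ge c\|u\|^2$. Hence, for each $s>0$ and whenever $\|X_\tau\|\ge s$,
$$\Big|\frac{d}{d\tau}\ln(1+\|X_\tau\|)\Big|\le C(1+\|U_\tau\|)\le C_s(q+S).\tag{B.2}$$

By (B.1) and (R1), an optimal trajectory from $x$ enters the closed ball of radius $s$ within time $C_s|v_0(x)|$. By (B.1) and (B.2), passing from norm $s$ to norm $2s$ lowers $W$ by a fixed positive amount. Since $W(x)\to0$ as $x\to0$, optimal trajectories starting close enough to $0$ never reach norm $2s$. These two facts give the uniform attraction in Assumption 3(a).

The same inequalities give $W(x)\ge c\ln((1+\|x\|)/2)$. Thus $W$ has bounded sublevel sets.

*Analyticity near the origin.* The system (5) has an equilibrium at $(0,0)$. In the coordinates $x$ and $z=p^{\mathsf T}+\Pi x$, its linearization is
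$$\dot x=(A-N\Pi)x+Nz,\qquad \dot z=\big(\alpha I-(A-N\Pi)^{\mathsf T}\big)z.$$
It is hyperbolic, with stable subspace $\{z=0\}$. A hyperbolic equilibrium of an analytic vector field has an analytic local stable manifold tangent to its stable subspace (Coddington and Levinson, 1955, Chapter 13). Here this manifold is a graph $p=\chi(x)$, and solutions on it decay exponentially.

The flow of (5) multiplies the symplectic form by $e^{\alpha\tau}\ge1$, whereas tangent vectors to the stable manifold tend to zero. The form therefore vanishes on that manifold. Hence $\chi=\nabla w$ for an analytic function $w$ with $w(0)=0$.

Let $H=\max_uh$. Along (5), $\dot H=\alpha P\dot X$. Thus $H(x,\nabla w(x))-\alpha w(x)$ is constant along solutions on the stable manifold, and it equals its limit $0$. Every trajectory that remains in the domain of $w$ and tends to $0$ consequently has return
$$w(X_0)+\int_0^\infty\gamma^\tau\big[h(X,U,\nabla w(X))-H(X,\nabla w(X))\big]\,d\tau\le w(X_0).$$
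Equality holds exactly when $U=g(X,\nabla w(X))$ almost everywhere.

For initial states near $0$, both the optimal trajectories and the trajectory of this feedback remain in the domain of $w$ and tend to $0$. Hence $v_*=w$ near $0$, and the optimal trajectories from there lie on the stable manifold. Together with (R2), this proves Assumptions 3(a) and 3(c).

*The function $W$.* Lemma 2, which uses only Assumptions 2 and 3(a), now shows that $W$ is locally Lipschitz. Its sublevel sets are therefore compact, and (B.1) gives Assumption 3(b). □
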